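\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Gibbs posterior convergence without the Gibbs property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
McGoff, Mukherjee and Nobel showed that when Gibbs measures on a mixing shift of finite type are fitted to ergodic observations, the partition function obeys a variational principle over joinings and the Gibbs posterior concentrates on its solutions. We determine exactly which priors, on an arbitrary compact family of dynamical systems, obey a principle of this form. It holds for all ergodic observations and all losses if and only if the large deviation rate of the prior is affine and equals the cost, net of entropy, of tracking typical orbits. The posterior then satisfies a large deviation principle. The criterion holds for submultiplicative processes, with no mixing assumption, and for every $C^\infty$ family of maps under the Jeffreys prior, with no hyperbolicity assumption. For smooth families under the volume prior, we prove posterior consistency whenever the true system satisfies Pesin's entropy formula.
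\end{abstract}

\maketitle

\section{Introduction}

This paper concerns Bayesian procedures that fit a family of dynamical systems to a long sequence of stationary observations. McGoff, Mukherjee and Nobel \cite{MMN} expressed the exponential rate of the partition function as a minimum over joinings of the models with the observations, and deduced that the posterior concentrates on the minimizing parameters. Their models are Gibbs measures of H\"older potentials on one mixing shift of finite type. Later work gave other sufficient conditions for posterior convergence \cite{SM,LLV}. We give a condition for the variational principle that is both necessary and sufficient, and that refers to neither the observations nor the loss. We then verify it for families with critical points, zero Lyapunov exponents and bifurcations.

\subsection{Observed system}

An \emph{observed system} $(\cY,T,\nu)$ consists of a Polish space $\cY$, a Borel map $T:\cY\to\cY$, and an ergodic $T$-invariant probability measure $\nu$. No map in this paper is assumed invertible.

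\subsection{Model families}

Let $\Theta$ and $\cX$ be compact metric spaces, and let $S_\theta:\cX\to\cX$ be maps such that $(\theta,x)\mapsto S_\theta x$ is continuous. Put
\[
\cU=\Theta\times\cX,\qquad R(\theta,x)=(\theta,S_\theta x),
\]
and let $\cM(\cU,R)$ be the set of $R$-invariant probability measures. The \emph{priors} are an arbitrary sequence $(Q_n)$ of Borel probability measures on $\cU$, with $Q_n$ used at sample size $n$. A fixed prior is a constant sequence.

Partitions are finite and Borel. We write $\alpha(u)$ for the cell of $\alpha$ containing $u$, $\alpha_n=\bigvee_{k<n}R^{-k}\alpha$, and $h(\eta,\alpha)$ for the entropy rate of $\alpha$ under $\eta$. For a function $\phi$ on $\cU$ we write $\phi_n=\sum_{k<n}\phi\circ R^k$. The same notation is used for $T$ and $R\times T$.

Two functionals of the priors govern our results. The first is the usual convex rate function for empirical measures.

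\begin{definition}
For $\phi\in C(\cU)$ and $\eta\in\cM(\cU,R)$, let
\[
\Lambda(\phi)=\limsup_n\frac1n\log\int e^{\phi_n}\,dQ_n,\qquad
I(\eta)=\sup_{\phi\in C(\cU)}\Bigl\{\int\phi\,d\eta-\Lambda(\phi)\Bigr\}.
\]
\end{definition}

The second measures how unlikely the prior is to follow a given typical orbit for most of its length. It uses the Hamming balls
\[
\cH_n^\alpha(u,\epsilon)=\bigl\{u' : \#\{0\le k<n:\alpha(R^ku')\ne\alpha(R^ku)\}\le\epsilon n\bigr\}.
\]

\begin{definition}
For ergodic $\eta\in\cM(\cU,R)$, the \emph{tracking cost} and the \emph{tracking divergence} are
\begin{align*}
c(\eta,\alpha)&=\sup_{\epsilon>0}\ \esssup_{u\sim\eta}\ \limsup_n\,-\frac1n\log Q_n\bigl(\cH^\alpha_n(u,\epsilon)\bigr),\\
\Delta(\eta)&=\sup_{\delta>0}\ \inf_{\diam\alpha<\delta}\bigl\{c(\eta,\alpha)-h(\eta,\alpha)\bigr\}.
\end{align*}
\end{definition}

Thus $\Delta(\eta)$ is a pointwise relative entropy rate of $\eta$ with respect to the priors, in which a vanishing fraction of errors is tolerated.

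\subsection{Inference}

A \emph{loss} is a Borel function $\ell:\cU\times\cY\to\R$ that is continuous in $u$ and satisfies
\[
\|\ell\|:=\int\sup_u|\ell(u,y)|\,d\nu(y)<\infty .
\]
This includes every loss allowed in \cite{MMN}. The partition function and the Gibbs posterior on $\Theta$ are
\[
Z_n(y)=\int e^{-\ell_n(u,y)}\,dQ_n(u),\qquad
\pi_n(E\mid y)=\frac1{Z_n(y)}\int_{E\times\cX}e^{-\ell_n(u,y)}\,dQ_n(u).
\]

\subsection{Main results}

Let $\cJ$ be the set of $(R\times T)$-invariant probability measures on $\cU\times\cY$ with $\cY$-marginal $\nu$. We call its elements \emph{joinings}. For $\lambda\in\cJ$, let $\lambda_\cU$ be its $\cU$-marginal, and let $\MI(\lambda)\in[0,\infty]$ be the mutual information rate between its two coordinates (Section \ref{Sect:Info}). The first result needs no hypothesis on the dynamics or the priors.

\begin{theorem}\label{Thm:Bounds}
For every observed system, every loss, and $\nu$-almost every $y$,
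\begin{align*}
\liminf_n-\frac1n\log Z_n(y)&\ge\min_{\lambda\in\cJ}\Bigl\{\int\ell\,d\lambda+I(\lambda_\cU)+\MI(\lambda)\Bigr\},\\
\limsup_n-\frac1n\log Z_n(y)&\le\inf_{\lambda\in\cJ\ \mathrm{ergodic}}\Bigl\{\int\ell\,d\lambda+\Delta(\lambda_\cU)+\MI(\lambda)\Bigr\}.
\end{align*}
\end{theorem}

An \emph{affine rate} is a lower semicontinuous affine function $J:\cM(\cU,R)\to(-\infty,\infty]$. The variational principle of \cite[Theorem 1]{MMN} is formula \eqref{Eqn:VP} below for one particular affine rate (Example \ref{Ex:Gibbs}). Our main theorem identifies all priors that admit such a formula.

\begin{theorem}\label{Thm:Main}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is an affine rate $J$ such that, for every observed system, every loss, and $\nu$-almost every $y$,
\begin{equation}\label{Eqn:VP}
\lim_n-\frac1n\log Z_n(y)=\inf_{\lambda\in\cJ}\Bigl\{\int\ell\,d\lambda+J(\lambda_\cU)+\MI(\lambda)\Bigr\}.
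\end{equation}
\item[(b)] $I$ is affine, and $\Delta(\eta)=I(\eta)$ for every ergodic $\eta$.
\item[(c)] There is an affine rate $J\le I$ such that $\Delta(\eta)\le J(\eta)$ for every ergodic $\eta$.
\end{enumerate}
When they hold, $J=I$ in both (a) and (c), and the infimum in \eqref{Eqn:VP} is attained at an ergodic joining.
\end{theorem}

We call the priors \emph{balanced} when these conditions hold. Define the \emph{rate function}
\[
V(\theta)=\inf\Bigl\{\int\ell\,d\lambda+I(\lambda_\cU)+\MI(\lambda):\lambda\in\cJ,\ \lambda_\cU(\{\theta\}\times\cX)=1\Bigr\}.
\]
It is lower semicontinuous, so its set of minimizers $\Theta_{\min}$ is compact and nonempty.

\begin{theorem}\label{Thm:Posterior}
Suppose the priors are balanced. For $\nu$-almost every $y$, we have $-n^{-1}\log Z_n(y)\to\min V$, and the posteriors $\pi_n(\cdot\mid y)$ satisfy the large deviation principle with rate function $V-\min V$. In particular, the posterior mass outside any open neighborhood of $\Theta_{\min}$ decays exponentially.
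\end{theorem}

\begin{remark}[Large deviations alone do not suffice]
Let $\Theta$ be a point, let $\cX=\{0,1\}^\N$ with the shift, and let $Q_n=\delta_x$ for a normal sequence $x$. Then $I$ vanishes at the fair coin measure and is infinite elsewhere, so it is affine. Take fair coin observations and the loss $\mathbf 1(x_0\ne y_0)$. The left side of \eqref{Eqn:VP} is $1/2$. The joining by independent pairs that disagree with probability $1/(1+e)$ shows that the right side, with $J=I$, is at most $\log(2/(1+e^{-1}))<1/2$. So the tracking condition cannot be dropped. The example also shows that Theorem \ref{Thm:Main} characterizes the formula \eqref{Eqn:VP}, not the bare existence of a limit for given data.
\end{remark}

\section{Applications}

\subsection{Submultiplicative processes}

Let $\mathcal A$ be a compact metric space, let $\cX$ be a closed shift-invariant subset of $\mathcal A^\N$ or $\mathcal A^{\mathbb Z}$, and let every $S_\theta$ be the shift. Let $\theta\mapsto\mu_\theta$ be a weakly continuous family of probability measures on $\cX$, not necessarily invariant, and let $\mu^n_\theta$ be the law of $x_0^{n-1}$. Assume that for some $C\ge1$:
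\begin{enumerate}
\item[(S1)] $\mu_\theta^{n+m}\le C\,\mu_\theta^n\otimes\mu_\theta^m$ for all $\theta,n,m$;
\item[(S2)] for every $\theta$ and $\epsilon>0$, all $\theta'$ in some neighborhood of $\theta$ satisfy $\mu^n_{\theta'}\ge C^{-1}e^{-\epsilon n}\mu_\theta^n$ for all $n$.
\end{enumerate}

\begin{theorem}\label{Thm:Sub}
For every fully supported probability measure $\pi_0$ on $\Theta$, the fixed prior $\pi_0(d\theta)\,\mu_\theta(dx)$ is balanced. For shift-invariant $\mu$,
\[
I(\delta_\theta\otimes\mu)=\lim_n\frac1nKL(\mu^n:\mu_\theta^n).
\]
\end{theorem}

\begin{example}[Gibbs measures]\label{Ex:Gibbs}
Let $\mu_\theta$ be the Gibbs measures of a regular family of potentials $f_\theta$, as in \cite{MMN}. The uniform Gibbs property with constant $K$ gives (S1) and (S2) with $C=K^3$. It also gives
\[
I(\delta_\theta\otimes\mu)=\mathcal P(f_\theta)-\int f_\theta\,d\mu-h(\mu),
\]
where $\mathcal P$ denotes pressure. By Lemma \ref{Lem:MI}, $\MI(\lambda)=h(\lambda_\cU)-h^\nu(\lambda)$, where $h^\nu$ is fiber entropy. Hence $V$ is the rate function of \cite{MMN}, and Theorem \ref{Thm:Posterior} contains Theorems 1 and 2 of that paper.
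\end{example}

\begin{example}[Markov chains]
Let $\Theta$ consist of all $k\times k$ stochastic matrices, including the reducible and periodic ones, and start each chain from the uniform law. Then (S1) and (S2) hold with $C=k$. They also hold for chains on a compact space with jointly continuous positive transition densities, started from the reference probability measure. In that case the models may have infinite entropy.
\end{example}

\subsection{Smooth families}\label{Sect:SmoothSetting}

Let $M$ be a closed Riemannian manifold of dimension $d$. Let $\Theta\subset\R^l$ be a compact box with nonempty interior, and let $\pi_0$ have a continuous positive density on $\Theta$. Let $(\theta,x)\mapsto S_\theta x$ be any $C^\infty$ map $\R^l\times M\to M$. Let $\cX\subset M$ be a nonempty compact set with $S_\theta\cX\subset\operatorname{int}\cX$ for all $\theta\in\Theta$, for instance $\cX=M$. Maps of $\R^d$ with a common compact trapping region fit this setting after a cutoff inside a large torus.

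The \emph{volume prior} is the normalization of $\pi_0(d\theta)\,dx$ on $\cU$. To define a second prior, put
\[
G_n(\theta,x)=\sum_{k<n}DS_\theta^k(x)^*DS^k_\theta(x),\qquad
W_n(d\theta,dx)=\sqrt{\det G_n(\theta,x)}\,\pi_0(d\theta)\,dx .
\]
The matrix $G_n$ is the Fisher information about $x$ in $n$ observations of its orbit with standard Gaussian noise, with $M$ isometrically embedded in Euclidean space. We call $Q_n=W_n/W_n(\cU)$ the \emph{Jeffreys priors}. They depend on $n$, and their $\Theta$-marginals need not equal $\pi_0$.

For ergodic $\eta=\delta_\theta\otimes\mu$, let $\chi^+(\eta)$ be the sum of the positive Lyapunov exponents of $(S_\theta,\mu)$, counted with multiplicity. Let $h_{\rm top}$ be the topological entropy of $(\cU,R)$.

\begin{theorem}\label{Thm:Smooth}
The following hold for every such family.
\begin{enumerate}
\item[(a)] The Jeffreys priors are balanced, with $I(\eta)=h_{\rm top}-h(\eta)$. Thus, for every observed system and every loss, almost surely
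\[
\lim_n-\frac1n\log Z_n=h_{\rm top}+\min_{\lambda\in\cJ}\Bigl\{\int\ell\,d\lambda-h^\nu(\lambda)\Bigr\}.
\]
\item[(b)] The volume prior satisfies $\Delta(\eta)\le\chi^+(\eta)-h(\eta)$ for every ergodic $\eta$.
\item[(c)] Suppose there is a continuous field of subspaces $E(u)\subset T_xM$, $u=(\theta,x)\in\cU$, such that $DS_\theta$ maps $E(u)$ isomorphically onto $E(Ru)$. Suppose also that $\chi^E=\log|\det DS_\theta|_E|$ satisfies $\int\chi^E\,d\eta=\chi^+(\eta)$ for all ergodic $\eta$. Then the volume prior is balanced, with $I(\eta)=\int\chi^E\,d\eta-h(\eta)$.
\end{enumerate}
\end{theorem}

Part (a) covers the standard family, and the logistic and H\'enon families on trapping regions, across all their bifurcations. Part (c) covers Anosov families, and families of circle maps with $|S_\theta'|\ge1$, in which neutral fixed points may appear and disappear. We do not claim that the volume prior is balanced in general. Part (b) is nevertheless enough for consistency.

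\subsection{Hidden dynamical systems}\label{Sect:Hidden}

Return to a general model family and general priors. Let $p(\cdot\mid u)$ be positive probability densities with respect to a $\sigma$-finite measure on a Polish space $\mathcal E$, with $p(e\mid u)$ continuous in $u$. Let $\mathbb P_u$ be the law on $\cY=\mathcal E^\N$ of independent observations $y_k\sim p(\cdot\mid R^ku)$, and put $\nu_\eta=\int\mathbb P_u\,d\eta(u)$.

Suppose the data have law $\nu=\nu_{\eta^*}$ for an ergodic $\eta^*\in\cM(\cU,R)$, and that $\ell(u,y)=-\log p(y_0\mid u)$ has $\|\ell\|<\infty$. Then $\pi_n$ is the ordinary Bayes posterior. Let $[\eta^*]$ be the set of $\theta$ for which some invariant $\eta$ carried by $\{\theta\}\times\cX$ has $I(\eta)=0$ and $\nu_\eta=\nu$.

\begin{theorem}\label{Thm:Consistency}
If $\Delta(\eta^*)\le0$, then for every open $O\supset[\eta^*]$, the mass $\pi_n(\Theta\setminus O\mid y)$ decays exponentially for $\nu$-almost every $y$. In particular, this holds for every smooth family under the volume prior whenever $\eta^*$ satisfies Pesin's formula $h(\eta^*)=\chi^+(\eta^*)$.
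\end{theorem}

In Example \ref{Ex:Gibbs}, $I(\delta_\theta\otimes\mu)=0$ exactly when $\mu=\mu_\theta$. So Theorem \ref{Thm:Consistency} gives \cite[Theorem 4]{MMN} without its H\"older and exponential moment assumptions on the emission densities.

\begin{example}[The logistic family]
Let $S_\theta x=\theta x(1-x)$, with $\Theta$ a compact interval in $(1,4)$ and $\cX=[s,1-s]$ for small $s$. Observe the orbit with independent Gaussian noise of known variance, and use the volume prior. Let $\eta^*=\delta_{\theta^*}\otimes\mu^*$, where $\mu^*$ is either carried by an attracting cycle or is an ergodic absolutely continuous measure of positive entropy. Pesin's formula is trivial in the first case and holds by \cite{Led} in the second. If $\theta\in[\eta^*]$, dividing the characteristic function of $(y_0,y_1)$ by that of the noise shows that $S_\theta x=S_{\theta^*}x$ for $\mu^*$-almost every $x$, so $\theta=\theta^*$. The posterior is therefore consistent at \emph{every} such parameter.
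\end{example}

\section{Entropy and the information rate of a joining}\label{Sect:Info}

\subsection{Fiber entropy}

Write $H_\lambda(\cdot\mid\cU)$ and $H_\lambda(\cdot\mid\cY)$ for Shannon entropy conditional on a coordinate of $\cU\times\cY$. For a partition $\alpha$ of $\cU$, subadditivity allows us to define
\[
h^\nu(\lambda,\alpha)=\lim_m\frac1mH_\lambda(\alpha_m\mid\cY)=\inf_m\frac1mH_\lambda(\alpha_m\mid\cY).
\]
The fiber entropy is $h^\nu(\lambda)=\sup_\alpha h^\nu(\lambda,\alpha)$.

\subsection{Mutual information}

For partitions $\alpha$ of $\cU$ and $\beta$ of $\cY$, put
\[
\MI(\lambda;\alpha,\beta)=h(\lambda_\cU,\alpha)+h(\nu,\beta)-h(\lambda,\alpha\times\beta),
\]
and let $\MI(\lambda)=\sup_{\alpha,\beta}\MI(\lambda;\alpha,\beta)$. The quantity $\MI(\lambda;\alpha,\beta)$ is the limit of $n^{-1}$ times the mutual information of $\alpha_n$ and $\beta_n$. It therefore lies in $[0,h(\nu,\beta)]$ and increases when either partition is refined.

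\begin{lemma}\label{Lem:MI}
The function $\MI$ is affine on $\cJ$, and
\[
\MI(\lambda)=\sup_{\beta,m}\Bigl\{h(\nu,\beta)-\frac1mH_\lambda(\beta_m\mid\cU)\Bigr\}
=\sup_\alpha\bigl\{h(\lambda_\cU,\alpha)-h^\nu(\lambda,\alpha)\bigr\}.
\]
If $h(\lambda_\cU)<\infty$, then $\MI(\lambda)=h(\lambda_\cU)-h^\nu(\lambda)$.
\end{lemma}

\begin{proof}
The entropy rate of a fixed partition is affine in the measure. So $\MI$ is the limit of an increasing net of affine functions, and is affine. By subadditivity,
\[
\MI(\lambda;\alpha,\beta)=h(\nu,\beta)-\inf_m\frac1mH_\lambda(\beta_m\mid\alpha_m).
\]
Now $H_\lambda(\beta_m\mid\cU)\le H_\lambda(\beta_m\mid\alpha_m)\le H_\lambda(\beta_m\mid\alpha)$, and the infimum over $\alpha$ of the last term equals the first. This proves the first formula, and the second is symmetric. The final claim follows by taking limits along the net of partitions $\alpha$.
\end{proof}

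\section{Connections to previous work}

The closest results are those of \cite{MMN} and of Su and Mukherjee \cite{SM}. The latter deduce posterior convergence from an exponential continuity hypothesis formulated relative to the loss. They verify it by conditional large deviation estimates for Gibbs measures and for hypermixing processes. They also treat continuous time, which we do not; non-compact state spaces are covered here by Proposition \ref{Prop:Polish}. Lopes, Lopes and Varandas \cite{LLV} allow non-additive losses and obtain exponential convergence for Gibbs models. Mildner \cite{Mil} proves contraction rates on general hypothesis spaces, assuming that the limiting objective exists. None of these works gives a converse or treats general smooth families.

Conditional large deviations were studied by Comets \cite{Com} and Chi \cite{Chi} under independence or mixing assumptions. In lossy source coding, the corresponding limit theorem is the generalized asymptotic equipartition property. The splitting of its rate into mutual information and relative entropy is familiar there \cite{DK}. Harrison \cite{Har} assumes a two-sided form of (S1) and characterizes the distortion levels at which that property holds. Theorem \ref{Thm:Main} instead characterizes the priors.

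Several ideas in the proofs are borrowed. Lemma \ref{Lem:Test} is a form of the sample converses of Kieffer \cite{Kie} and Kontoyiannis and Zhang \cite{KZ}, and rests on Barron's likelihood ratio argument \cite{Bar}. Proposition \ref{Prop:LB} is a relative version of the counting argument in Young's large deviation lower bound \cite{You}. Condition (S1) is an upper decoupling condition, as in \cite{CJPS}. The proof of Theorem \ref{Thm:Consistency} follows the testing scheme of Schwartz \cite{Sch}; its new input is the bound on the denominator.

Bayesian inference for chaotic maps was considered by Berliner \cite{Ber}. The Jeffreys weight is the volume element on the manifold of orbit segments, whose growth Gromov related to entropy \cite{Gro03}. For zero loss, Theorem \ref{Thm:Smooth}(a) is a variant of the volume growth results of Przytycki, Yomdin and Kozlovski \cite{Prz,Yom,Koz}; see \cite{PP} for weighted growth on hyperbolic attractors. Its right side has the form of the relative pressure of \cite{LW}. For a single diffeomorphism, volume estimates like the one behind Theorem \ref{Thm:Smooth}(b) go back to Ma\~n\'e \cite{Man}. The triangularization in Lemma \ref{Lem:Linear} is the one used by Oseledets \cite{Ose}.

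\section{Technical preliminaries}

We often use the Shannon--McMillan--Breiman (SMB) theorem. We also use the following consequence of Markov's inequality and the Borel--Cantelli lemma:
\begin{equation}\label{Eqn:BC}
\xi_n\ge0,\ \sup_n\mathbb E\,\xi_n<\infty\quad\Longrightarrow\quad\xi_n\le n^2\text{ eventually, almost surely.}
\end{equation}

\subsection{Reduction to continuous data}\label{Sect:Reduction}

Choose a countable family $\mathcal C$ of Borel subsets of $\cY$ that separates points and is closed under $T^{-1}$. The map $y\mapsto(\mathbf 1_B(y))_{B\in\mathcal C}$ is a Borel isomorphism onto a Borel subset of $\{0,1\}^{\mathcal C}$. It carries $T$ to the continuous map $(\omega_B)\mapsto(\omega_{T^{-1}B})$. This change of space affects neither joinings, entropies, nor the class of losses. We may therefore assume that $\cY$ is compact and $T$ is continuous.

The losses form the Bochner space $L^1(\nu;C(\cU))$, in which $C(\cU\times\cY)$ is dense. Replacing $\ell$ by $\ell'$ changes $\int\ell\,d\lambda$ by at most $\|\ell-\ell'\|$ for every $\lambda\in\cJ$. By the ergodic theorem, it almost surely changes $n^{-1}\ell_n(u,y)$ by at most $\|\ell-\ell'\|+o(1)$, uniformly in $u$. The same bound then holds for $n^{-1}\log Z_n$. Hence it suffices to prove our asymptotic inequalities for continuous losses.

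\subsection{Convexity}\label{Sect:Convex}

Since $\nu$ is ergodic, $\cJ$ is a nonempty closed face of the compact convex set of $(R\times T)$-invariant measures. Its extreme points are thus ergodic. By the preceding approximation, $\lambda\mapsto\int\ell\,d\lambda$ is continuous on $\cJ$ for every loss.

The minimizers of a lower semicontinuous affine function on $\cJ$ or $\cM(\cU,R)$ form a nonempty closed face, so they include an ergodic measure.

For an affine rate $J$, put $J^*(\phi)=\sup_\eta\{\int\phi\,d\eta-J(\eta)\}$. The Fenchel--Moreau theorem says that $J(\eta)=\sup_\phi\{\int\phi\,d\eta-J^*(\phi)\}$. Consequently,
\begin{equation}\label{Eqn:FM}
\Lambda\le J^*\ \Longrightarrow\ J\le I,\qquad\qquad \Lambda=J^*\ \Longrightarrow\ J=I.
\end{equation}

\subsection{Uniform averages}

\begin{lemma}\label{Lem:Uniform}
Let $g^1,\dots,g^r$ be losses. For $\nu$-almost every $y$,
\[
\liminf_n\ \min_{u}\ \max_j\frac1ng^j_n(u,y)\ge\min_{\lambda\in\cJ}\ \max_j\int g^j\,d\lambda .
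\]
\end{lemma}

\begin{proof}
Assume the $g^j$ are continuous and $y$ is generic for $\nu$. Let $u_n$ attain the minimum on the left. Every limit point of $n^{-1}\sum_{k<n}\delta_{(R^ku_n,T^ky)}$ is invariant and has $\cY$-marginal $\nu$, so it lies in $\cJ$.
\end{proof}

\subsection{Bowen balls}

Let $B_n(u,r)=\{u':\dist(R^ku,R^ku')\le r\text{ for }0\le k<n\}$.

\begin{lemma}\label{Lem:Bowen}
Let the $Q_n$ be finite measures, and let $\eta$ be ergodic with $h(\eta)<\infty$. Suppose that for every $r>0$ and $\eta$-almost every $u$,
\[
\limsup_n-\frac1n\log Q_n(B_n(u,r))\le a.
\]
Then $\Delta(\eta)\le a-h(\eta)$.
\end{lemma}

\begin{proof}
Let $\eta(\partial\alpha)=0$ and $\epsilon>0$. For small $r$, the set of points within distance $r$ of the complement of their cell has $\eta$-measure less than $\epsilon$. By the ergodic theorem, $B_n(u,r)\subset\cH_n^\alpha(u,\epsilon)$ eventually, for almost every $u$. Hence $c(\eta,\alpha)\le a$. There are such partitions of arbitrarily small diameter, and $h(\eta,\alpha)\to h(\eta)$ as $\diam\alpha\to0$ \cite[Lemma 8.5 and Theorem 8.3]{Wal}.
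\end{proof}

\section{Semicontinuity of the rate function}

Fix a partition $\beta$ of $\cY$ and write $b_k(y)=\beta(T^ky)$. Let $m\ge1$, and let $u\mapsto q(\cdot\mid u)$ be a continuous map from $\cU$ to the strictly positive probability vectors on the set of words $\beta^m$. Define
\begin{equation}\label{Eqn:Psi}
\psi(u,y)=h(\nu,\beta)+\frac1m\log q\bigl(b_0^{m-1}(y)\mid u\bigr).
\end{equation}
This is a bounded loss. Let $\Psi$ be the set of all functions obtained in this way, and put
\[
F(\lambda)=\int\ell\,d\lambda+I(\lambda_\cU)+\MI(\lambda).
\]

\begin{proposition}\label{Prop:LSC}
We have $\MI(\lambda)=\sup_{\psi\in\Psi}\int\psi\,d\lambda$ on $\cJ$. The functions $F$ and $V$ are lower semicontinuous.
\end{proposition}

\begin{proof}
The entropy $H_\lambda(\beta_m\mid\cU)$ is the infimum of $-\int\log q(b_0^{m-1}\mid u)\,d\lambda$ over measurable kernels $q$. Mixing with a small multiple of the uniform vector shows that kernels bounded away from zero suffice. Such a kernel is a $\lambda_\cU$-almost everywhere limit of continuous kernels with the same lower bound, so continuous positive kernels suffice. The formula for $\MI$ now follows from Lemma \ref{Lem:MI}.

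Thus $F$ is a supremum of continuous functions, and the infimum defining $V(\theta)$ is attained. If $\theta_k\to\theta$, every limit point of the corresponding minimizers is carried by $\{\theta\}\times\cX\times\cY$. Hence $V(\theta)\le\liminf_kV(\theta_k)$.
\end{proof}

\section{The partition function and the variational principle}

Theorem \ref{Thm:Bounds} follows from the next two propositions, with the first applied along a minimizing sequence of ergodic joinings.

\subsection{Lower bound}

\begin{proposition}\label{Prop:LB}
Let the $Q_n$ be nonzero finite measures, and let $\lambda\in\cJ$ be ergodic. For $\nu$-almost every $y$,
\[
\limsup_n-\frac1n\log Z_n(y)\le\int\ell\,d\lambda+\Delta(\lambda_\cU)+\MI(\lambda).
\]
\end{proposition}

\begin{proof}
Assume $\ell$ is continuous, and put $\eta=\lambda_\cU$. Fix $\delta>0$ and a real number $\Delta'>\Delta(\eta)$. Choose partitions $\alpha,\beta$ so fine that $\ell$ varies by at most $\delta$ on each cell of $\alpha\times\beta$. By the definition of $\Delta$, we may also require
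\[
c(\eta,\alpha)<c:=\Delta'+h(\eta,\alpha).
\]
Fix $0<\epsilon<1/2$ and write $\bar h=h(\lambda,\alpha\times\beta)$. For $A\in\alpha_n$, let $\cH(A)$ be the common value of $\cH_n^\alpha(u,\epsilon)$ for $u\in A$. Call a rectangle $A\times B\in\alpha_n\times\beta_n$ \emph{good} if
\begin{enumerate}
\item[(i)] $\lambda(A\times B)\le e^{-n(\bar h-\epsilon)}$;
\item[(ii)] $Q_n(\cH(A))\ge e^{-nc}$;
\item[(iii)] $\ell_n\le n(\int\ell\,d\lambda+\epsilon)$ at some point of $A\times B$.
\end{enumerate}
Let $\mathcal G_n$ be the union of the good rectangles. By SMB, the choice of $c$, and the ergodic theorem, $\lambda$-almost every point lies in $\mathcal G_n$ eventually.

Call $B\in\beta_n$ \emph{thin} if $\lambda(\mathcal G_n\cap(\cU\times B))<n^{-2}\nu(B)$. The part of $\mathcal G_n$ lying over thin cells has $\lambda$-measure at most $n^{-2}$. By Borel--Cantelli, for $\nu$-almost every $y$ the cell $B=\beta_n(y)$ is eventually not thin. By (i), the number of $A$ for which $A\times B$ is good is then at least $n^{-2}\nu(B)e^{n(\bar h-\epsilon)}$.

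A point of $\cU$ lies in at most $e^{n\kappa}$ of the sets $\cH(A)$, where
\[
\kappa=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)+\epsilon\log|\alpha|.
\]
By (ii), the union of the sets $\cH(A)$ with $A\times B$ good therefore has $Q_n$-measure at least $n^{-2}\nu(B)e^{n(\bar h-\epsilon-c-\kappa)}$. By (iii), every $u$ in this union satisfies
\[
\ell_n(u,y)\le n\Bigl(\int\ell\,d\lambda+\epsilon+\delta+2\epsilon\|\ell\|_\infty\Bigr).
\]
Restrict the integral defining $Z_n$ to this union and apply SMB to $\nu(B)$. This gives
\[
\limsup_n-\frac1n\log Z_n\le\int\ell\,d\lambda+\Delta'+\MI(\lambda;\alpha,\beta)+\delta+\kappa+2\epsilon(1+\|\ell\|_\infty).
\]
Let $\epsilon\to0$, and then let $\delta\to0$ and $\Delta'\downarrow\Delta(\eta)$.
\end{proof}

Taking $\cY$ to be a point and $\ell=-\phi$ gives $-\Lambda(\phi)\le-\int\phi\,d\eta+\Delta(\eta)$. Hence, for any priors,
\begin{equation}\label{Eqn:ID}
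I(\eta)\le\Delta(\eta)\quad\text{for every ergodic }\eta.
\end{equation}

\subsection{Upper bound}

Without a Gibbs property, we have no upper bound on the prior mass of an individual orbit segment. We therefore sum over words of observations, whose probabilities are controlled by SMB.

\begin{lemma}\label{Lem:Test}
Let $g=\phi-\Lambda(\phi)+\psi$, with $\phi\in C(\cU)$ and $\psi\in\Psi$. For $\nu$-almost every $y$,
\[
\limsup_n\frac1n\log\int e^{g_n(u,y)}\,dQ_n(u)\le0.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be as in \eqref{Eqn:Psi}, and let $n\ge2m$. For a word $b\in\beta^n$, put
\[
\rho(b\mid u)=\frac1m\sum_{j=0}^{m-1}\ \prod_{\substack{0\le k\le n-m\\ k\equiv j\ (\mathrm{mod}\ m)}}q\bigl(b_k^{k+m-1}\mid R^ku\bigr).
\]
Since $q\le1$, the arithmetic--geometric mean inequality gives
\[
e^{\psi_n(u,y)}\le e^{nh(\nu,\beta)}\rho\bigl(b_0^{n-1}(y)\mid u\bigr).
\]
For each $j$, the blocks in the product are disjoint and omit fewer than $2m$ positions. Hence $\sum_b\rho(b\mid u)\le|\beta|^{2m}$.

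Let $\widetilde Q_n$ be the probability measure proportional to $e^{\phi_n}Q_n$. The random variables
\[
\xi_n(y)=\frac1{\nu(\beta_n(y))}\int\rho\bigl(b_0^{n-1}(y)\mid u\bigr)\,d\widetilde Q_n(u)
\]
have $\nu$-expectation at most $|\beta|^{2m}$. By \eqref{Eqn:BC} and SMB, almost surely for large $n$,
\[
\int e^{\psi_n(u,y)}\,d\widetilde Q_n(u)\le n^2e^{nh(\nu,\beta)}\nu(\beta_n(y))=e^{o(n)}.
\]
Multiply by $e^{-n\Lambda(\phi)}\int e^{\phi_n}\,dQ_n\le e^{o(n)}$.
\end{proof}

\begin{proposition}\label{Prop:UB}
For $\nu$-almost every $y$, $\liminf_n-n^{-1}\log Z_n(y)\ge\min_\cJ F$.
\end{proposition}

\begin{proof}
Fix $a<\min F$. By the definition of $I$ and Proposition \ref{Prop:LSC}, each $\lambda\in\cJ$ admits a function $g$ as in Lemma \ref{Lem:Test} with $\int(\ell+g)\,d\lambda>a$. This is an open condition on $\lambda$. By compactness, finitely many such functions $g^1,\dots,g^r$ satisfy
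\[
\min_{\lambda\in\cJ}\ \max_j\int(\ell+g^j)\,d\lambda>a.
\]
By Lemma \ref{Lem:Uniform}, for almost every $y$ and all large $n$, every $u$ satisfies $\max_j(\ell_n+g_n^j)(u,y)>na$. Therefore
\[
Z_n(y)\le e^{-na}\sum_{j=1}^r\int e^{g^j_n(u,y)}\,dQ_n(u).
\]
Apply Lemma \ref{Lem:Test} and let $a\uparrow\min F$.
\end{proof}

Since $\limsup_n|n^{-1}\log Z_n|\le\|\ell\|$ almost surely, this also shows that $\min F$ is finite.

\subsection{The characterization}\label{Sect:Char}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
(b)$\Rightarrow$(a). The function $F$ is lower semicontinuous and affine, so it has an ergodic minimizer $\lambda$. Since $\Delta(\lambda_\cU)=I(\lambda_\cU)$, the two bounds of Theorem \ref{Thm:Bounds} coincide.

(c)$\Rightarrow$(b). By \eqref{Eqn:ID}, $I=\Delta=J$ on ergodic measures. For $\phi\in C(\cU)$, the supremum defining $J^*(\phi)$ is attained at an ergodic $\eta$, so
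\[
J^*(\phi)=\int\phi\,d\eta-I(\eta)\le\Lambda(\phi).
\]
It follows that $J\ge I$ everywhere. Thus $I=J$ is affine.

(a)$\Rightarrow$(c). Taking $\cY$ to be a point and $\ell=-\phi$ gives $\Lambda=J^*$, so $J=I$ by \eqref{Eqn:FM}. Let $\eta$ be ergodic with $J(\eta)<\infty$. It remains to show that
\begin{equation}\label{Eqn:Track}
c(\eta,\alpha)\le J(\eta)+h(\eta,\alpha)\qquad\text{whenever }\eta(\partial\alpha)=0,
\end{equation}
since there are such partitions of arbitrarily small diameter. Let $a$ denote the right side.

We use the itinerary of an $\eta$-typical point as data. Let $\cY=\alpha^\N$ with the shift, and let $y(u)=(\alpha(R^ku))_{k\ge0}$. Let $\nu$ and $\lambda$ be the laws of $y(u)$ and $(u,y(u))$ under $\eta$. Then $\nu$ is ergodic, $\lambda\in\cJ$, and $\MI(\lambda)\le h(\nu)=h(\eta,\alpha)$.

Fix $\epsilon>0$ and $0<\delta<1$, put $L=(a+2)/\epsilon$, and define the loss
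\[
\ell(u,y)=L\max\bigl\{0,\ 1-r^{-1}\dist(u,\cU\setminus y_0)\bigr\}.
\]
Since $\eta(\partial\alpha)=0$, we can choose $r$ so small that $\int\ell\,d\lambda<\delta$. By \eqref{Eqn:VP}, for $\eta$-almost every $u$ we have $Z_n(y(u))\ge e^{-n(a+\delta)}$ eventually. On the other hand, $\ell\ge0$, and $\ell(u',y)=L$ when $u'\notin y_0$. Hence
\[
Z_n(y(u))\le Q_n\bigl(\cH_n^\alpha(u,\epsilon)\bigr)+e^{-n(a+2)}.
\]
So $Q_n(\cH_n^\alpha(u,\epsilon))\ge\frac12e^{-n(a+\delta)}$ eventually. As $\delta$ and $\epsilon$ were arbitrary, \eqref{Eqn:Track} follows.
\end{proof}

\section{Large deviations of the Gibbs posterior}

\begin{proof}[Proof of Theorem \ref{Thm:Posterior}]
The coordinate $\theta$ is $R$-invariant, so it is almost surely constant under any ergodic joining. For $g\in C(\Theta)$, apply Theorem \ref{Thm:Main} to the loss $\ell+g(\theta)$. The infimum in \eqref{Eqn:VP} is attained at an ergodic joining, so it equals $\min_\Theta(V+g)$. The case $g=0$ is the first assertion. Subtracting it from the general case gives, almost surely,
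\[
\lim_n-\frac1n\log\int e^{-ng}\,d\pi_n(\cdot\mid y)=\min_\Theta(V+g)-\min_\Theta V .
\]
Every term here is $1$-Lipschitz in $g$, and $C(\Theta)$ is separable, so one null set serves for all $g$. This is the Laplace principle with the good rate function $V-\min V$, which implies the large deviation principle with the same rate function \cite[Theorem 1.2.3]{DE}. Finally, $V-\min V$ is bounded away from zero on any closed set disjoint from $\Theta_{\min}$.
\end{proof}

\section{The variational principle for submultiplicative processes}

\begin{proof}[Proof of Theorem \ref{Thm:Sub}]
We verify condition (c) of Theorem \ref{Thm:Main}. For $\eta\in\cM(\cU,R)$, let $K_m(\eta)$ be the relative entropy of the law of $(\theta,x_0^{m-1})$ with respect to $\eta_\Theta(d\theta)\,\mu_\theta^m$, where $\eta_\Theta$ is the $\Theta$-marginal. Then
\begin{equation}\label{Eqn:DV}
K_m(\eta)=\sup\Bigl\{\int\phi\,d\eta:\phi\in C(\Theta\times\mathcal A^m),\ \sup_\theta\int e^{\phi(\theta,\cdot)}\,d\mu_\theta^m\le1\Bigr\}.
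\end{equation}
Indeed, ``$\ge$'' is immediate from the Donsker--Varadhan formula. For ``$\le$'', replace a continuous test function $g$ in that formula by $g-\log\int e^{g(\theta,\cdot)}d\mu_\theta^m$, which is continuous, and use Jensen's inequality.

By \eqref{Eqn:DV}, $K_m$ is convex and lower semicontinuous. By (S1), \eqref{Eqn:DV} and invariance, $K_{n+m}\ge K_n+K_m-\log C$. Hence
\[
J:=\sup_m\frac{K_m-\log C}{m}=\lim_m\frac{K_m}m
\]
is convex and lower semicontinuous. By the chain rule, $tK_m(\eta)+(1-t)K_m(\eta')$ equals $K_m(t\eta+(1-t)\eta')$ plus the mutual information, given $\theta$, between $x_0^{m-1}$ and the label of the mixture. That information is at most $\log2$. Thus $J$ is an affine rate.

To show $J\le I$, let $\phi$ be admissible in \eqref{Eqn:DV}. By convexity,
\[
e^{\phi_n/m}\le\frac1m\sum_{j=0}^{m-1}\exp\Bigl(\sum_{k<n,\ k\equiv j\ (\mathrm{mod}\ m)}\phi\circ R^k\Bigr).
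\]
Each exponential is a product over at most $n/m+1$ consecutive disjoint blocks. By (S1), its $\mu_\theta$-integral is at most $C^{n/m+1}$. So $\Lambda(\phi/m)\le m^{-1}\log C$, and therefore $I\ge(K_m-\log C)/m$ for every $m$.

To show $\Delta\le J$, let $\eta=\delta_\theta\otimes\mu$ be ergodic, and let $\zeta$ be a partition of $\cX$ determined by $x_0$. By (S1), the sequence $\log(C\mu_\theta(\zeta_n(x)))$ is subadditive. Kingman's theorem and the data processing inequality give, for $\mu$-almost every $x$,
\[
\lim_n-\frac1n\log\mu_\theta(\zeta_n(x))=\lim_n-\frac1n\int\log\mu_\theta(\zeta_n(x))\,d\mu(x)\le J(\eta)+h(\mu,\zeta).
\]
Fix $\epsilon>0$. Let $\xi$ be a partition of $\Theta$ for which $\xi(\theta)$ is a neighborhood of $\theta$ as in (S2). Put $\alpha=\xi\times\bigvee_{|k|\le j}S^{-k}\zeta$, using only $k\ge0$ in the one-sided case. Such partitions can have arbitrarily small diameter, and $h(\eta,\alpha)=h(\mu,\zeta)$.

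For any $\epsilon'>0$, the ball $\cH_n^\alpha((\theta,x),\epsilon')$ contains $\xi(\theta)\times\zeta_n(x)$ once $\epsilon'n\ge2j$. That set has prior mass at least $\pi_0(\xi(\theta))\,C^{-1}e^{-\epsilon n}\mu_\theta(\zeta_n(x))$. Hence $c(\eta,\alpha)-h(\eta,\alpha)\le J(\eta)+\epsilon$, and so $\Delta(\eta)\le J(\eta)$.
\end{proof}

\section{The variational principle for smooth families}

We work in the setting of Section \ref{Sect:SmoothSetting}. The main point is that a typical small Bowen ball has $W_n$-measure close to one on the exponential scale.

\subsection{Tracking typical orbits}

Fix an ergodic $\eta=\delta_\theta\otimes\mu$. For $x\in\cX$, write $x_k=S_\theta^kx$ and $A_k=DS_\theta(x_k)$. The linearized orbit equation is the surjective map
\[
\cL_n:\bigoplus_{k=0}^{n-1}T_{x_k}M\to\bigoplus_{k=1}^{n-1}T_{x_k}M,\qquad(\cL_nv)_{k+1}=v_{k+1}-A_kv_k .
\]
Both sums carry the Euclidean norm. The kernel of $\cL_n$ has dimension $d$. Let $\cL_n^+$ be the right inverse whose range is orthogonal to the kernel, so that $\cL_n^+z$ is the shortest solution of $\cL_nv=z$.

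\begin{lemma}\label{Lem:Linear}
For $\mu$-almost every $x$, $\|\cL_n^+\|\le e^{o(n)}$.
\end{lemma}

\begin{proof}
Consider forward orbits in $\cX$ together with an orthonormal frame at each $x_k$, such that all the matrices $A_k$ are upper triangular in these frames. They form a compact space on which the shift acts continuously. This space projects onto $\cX$ by the QR decomposition, which exists for singular matrices too. So $\mu$ has an ergodic lift $\hat\mu$. It suffices to prove the bound $\hat\mu$-almost surely.

Fix a diagonal position, and let $a_k$ be that entry of $A_k$. This is a bounded ergodic sequence. Put $\chi=\int\log|a_0|\,d\hat\mu\in[-\infty,\infty)$. We claim that the scalar equations $v_{k+1}-a_kv_k=z_{k+1}$, $0\le k\le n-2$, always have a solution with
\begin{equation}\label{Eqn:Scalar}
\max_k|v_k|\le e^{o(n)}\max_k|z_k|.
\end{equation}
We use the fact that if the averages of a real sequence $t_k$ converge to a finite limit $\bar t$, then $\sum_{k=i}^{j-1}t_k=(j-i)\bar t+o(n)$ uniformly in $0\le i\le j\le n$.

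If $\chi>0$, this gives $\prod_{k=i}^{j-1}|a_k|^{-1}\le e^{o(n)}$. Solving backward from $v_{n-1}=0$ yields \eqref{Eqn:Scalar}. If $\chi\le0$, put $\chi_s=\int\log(|a_0|+s)\,d\hat\mu$ for rational $s>0$. Then $\prod_{k=i}^{j-1}|a_k|\le e^{n\max(\chi_s,0)+o(n)}$, and $\max(\chi_s,0)\to0$ as $s\to0$. Solving forward from $v_0=0$ yields \eqref{Eqn:Scalar}.

Now solve $\cL_nv=z$ one coordinate at a time, starting from the last. The coordinates already found enter the next equation as forcing terms with bounded coefficients. After $d$ steps, the total factor is still $e^{o(n)}$, and passing to Euclidean norms costs at most $\sqrt{nd}$.
\end{proof}

\begin{lemma}\label{Lem:Shadow}
For $\eta$-almost every $u$ and every $r>0$,
\[
\liminf_n\frac1n\log W_n(B_n(u,r))\ge0.
\]
\end{lemma}

\begin{proof}
Let $u=(\theta,x)$, with $x$ as in Lemma \ref{Lem:Linear}. Since $\mu(S_\theta\cX)=1$, we may assume $x\in\operatorname{int}\cX$. Fix $\gamma>0$, put $\rho=e^{-\gamma n}$, and let $|\theta'-\theta|\le\rho^2$. For small $v\in T_{x_k}M$, define
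\[
e_k(v)=\exp_{x_{k+1}}^{-1}\bigl(S_{\theta'}(\exp_{x_k}v)\bigr)-A_kv .
\]
There is a constant $C$, independent of $k$, $n$ and $\theta'$, with $|e_k(0)|\le C\rho^2$ and $\|De_k(v)\|\le C(|v|+\rho^2)$. Put $\mathcal N(v)=(e_k(v_k))_{k\le n-2}$. On the ball $|v|\le2\rho$, the map $\mathcal N$ is $3C\rho$-Lipschitz and has norm at most $C(\sqrt n+6)\rho^2$.

Let $t\in\ker\cL_n$ with $|t|\le\rho$. For large $n$, uniformly in $t$ and $\theta'$, Lemma \ref{Lem:Linear} shows that
\[
v\mapsto t+\cL_n^+\mathcal N(v)
\]
is a contraction of that ball into itself. Its fixed point satisfies $\cL_nv=\mathcal N(v)$, so $(\exp_{x_k}v_k)_{k<n}$ is an orbit segment of $S_{\theta'}$. The orthogonal projection of the fixed point onto $\ker\cL_n$ is $t$.

Let $\Gamma(x')=(S_{\theta'}^kx')_{k<n}\in M^n$, and let
\[
B'=\{x':\dist(S_{\theta'}^kx',x_k)\le2\rho\text{ for }0\le k<n\}.
\]
On $\Gamma(B')$, apply the inverse exponential charts and then project onto $\ker\cL_n$. For large $n$ this map is $2$-Lipschitz, and we have shown that its image contains a $d$-dimensional ball of radius $\rho$. The embedding $\Gamma$ has Jacobian $\sqrt{\det G_n}$, so the area formula gives
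\[
\int_{B'}\sqrt{\det G_n(\theta',x')}\,dx'\ge c_d\,\rho^d
\]
with $c_d>0$ depending only on $d$. For large $n$, we have $B'\subset\cX$ and $\{\theta'\}\times B'\subset B_n(u,r)$ whenever $\theta'\in\Theta$. The admissible $\theta'$ have $\pi_0$-measure at least a constant times $\rho^{2l}$. So $W_n(B_n(u,r))$ is at least a constant times $e^{-(d+2l)\gamma n}$. Let $\gamma\to0$.
\end{proof}

\subsection{Volume growth}

We cite two results. Part (i) is due to Yomdin \cite{Yom}; see also \cite{Gro87,Buz}. Part (ii) is due to Newhouse \cite{New}; see also \cite{Buz}.

\begin{theorem*}
Let $f$ be a $C^\infty$ self-map of a closed Riemannian manifold $N$ of dimension $s$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ there are $r,C>0$ such that each Bowen ball $B_n(z,r)$ is covered by the images of at most $Ce^{\gamma n}$ maps $\sigma:[0,1]^s\to N$ of class $C^1$ with $\|D(f^k\circ\sigma)\|\le1$ for $0\le k<n$.
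\item[(ii)] Entropy is finite and upper semicontinuous on the $f$-invariant probability measures.
\end{enumerate}
\end{theorem*}

These apply to $R$. Indeed, place $\Theta$ in a large flat torus $\mathbb T^l$, and compose the family with a smooth map $\mathbb T^l\to\R^l$ that is the identity near $\Theta$. This extends $R$ to a $C^\infty$ skew product on $N=\mathbb T^l\times M$. Let $\mathcal P(\phi)=\sup_\eta\{h(\eta)+\int\phi\,d\eta\}$ be the topological pressure on $(\cU,R)$.

\begin{lemma}\label{Lem:Growth}
For $\phi\in C(\cU)$, $\limsup_nn^{-1}\log\int e^{\phi_n}\,dW_n\le\mathcal P(\phi)$.
\end{lemma}

\begin{proof}
Let $\widetilde\Gamma(u)=(R^ku)_{k<n}$ and $\widetilde G_n=D\widetilde\Gamma^*D\widetilde\Gamma$. The block of $\widetilde G_n$ in the $x$-directions is $G_n$. Since $R$ fixes $\theta$, the Schur complement of this block is at least the identity. Thus $\det G_n\le\det\widetilde G_n$. As $\pi_0$ has bounded density, $W_n(B)$ is at most a constant times the $s$-dimensional volume of $\widetilde\Gamma(B)$, where $s=l+d$.

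Fix $\gamma>0$. For the maps $\sigma$ in (i), we have $\|D(\widetilde\Gamma\circ\sigma)\|\le\sqrt n$. Hence $W_n(B_n(z,r))\le C'n^{s/2}e^{\gamma n}$ for all $z$ and all small $r$. Choose $r$ also so small that $\phi$ changes by at most $\gamma$ over distance $r$. The Bowen balls around a maximal $(n,r)$-separated set $\mathcal Z\subset\cU$ cover $\cU$, so
\[
\int e^{\phi_n}\,dW_n\le C'n^{s/2}e^{2\gamma n}\sum_{z\in\mathcal Z}e^{\phi_n(z)}.
\]
By the variational principle for pressure \cite[Theorem 9.10]{Wal}, the last sum has upper growth rate at most $\mathcal P(\phi)$. Let $\gamma\to0$.
\end{proof}

For a linear map $A$, let $\Phi(A)=\max_{0\le j\le d}\|\wedge^jA\|\ge1$. This quantity is submultiplicative. Put $\chi^{(m)}(\theta,x)=m^{-1}\log\Phi(DS_\theta^m(x))$. These functions are continuous and nonnegative, and $\chi^+(\eta)=\inf_m\int\chi^{(m)}\,d\eta$ for ergodic $\eta$.

\begin{lemma}\label{Lem:Det}
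For every $m$ there is $C_m$ such that, on $\cU$ and for all $n$,
\[
\Phi(DS_\theta^{n-1})\le\sqrt{\det G_n}\le C_m\,n^{d/2}\exp\bigl(\chi^{(m)}_n\bigr).
\]
\end{lemma}

\begin{proof}
For $n\ge2$, the first inequality follows from $G_n\ge\mathrm{Id}+A^*A$ with $A=DS_\theta^{n-1}$; for $n=1$ it is trivial.

By the Cauchy--Binet formula, $\det G_n$ is a sum of at most $(nd)^d$ squared minors. Each minor is a wedge product of $d$ unit covectors pulled back to $x$ from times $k_1\le\dots\le k_d<n$. Put $k_0=0$. Pulling back in stages, from the last time to the first, bounds the minor by
\[
\prod_{i=0}^{d-1}\Phi\bigl(DS_\theta^{k_{i+1}-k_i}(S_\theta^{k_i}x)\bigr).
\]
Cut an orbit segment of length $k$ into blocks of length $m$, and average over the $m$ possible offsets. This gives $\log\Phi(DS_\theta^k)\le\chi_k^{(m)}+C'_m$, with $C_m'$ independent of $k$ and of the point. Since $\chi^{(m)}\ge0$, the product above is at most $\exp(\chi_n^{(m)}+dC_m')$.
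\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Smooth}]
(a) By Lemmas \ref{Lem:Bowen} and \ref{Lem:Shadow}, the tracking divergence of the finite measures $W_n$ is at most $-h(\eta)$ for each ergodic $\eta$. Proposition \ref{Prop:LB}, with $\cY$ a point and $\ell=0$, gives $\liminf_nn^{-1}\log W_n(\cU)\ge h(\eta)$. Take the supremum over $\eta$ and use Lemma \ref{Lem:Growth} with $\phi=0$ to obtain
\[
\lim_n\frac1n\log W_n(\cU)=h_{\rm top}.
\]
The function $J=h_{\rm top}-h$ is an affine rate, by Newhouse's theorem. For the normalized priors we now have $\Delta\le J$, and Lemma \ref{Lem:Growth} gives $\Lambda\le\mathcal P-h_{\rm top}=J^*$. By \eqref{Eqn:FM}, condition (c) of Theorem \ref{Thm:Main} holds. The displayed formula follows from Lemma \ref{Lem:MI}.

(b) Let $Q$ be the volume prior, and fix $m$ and $\gamma>0$. For small $r$, Lemma \ref{Lem:Det} gives
\[
Q(B_n(u,r))\ge \mathrm{const}\cdot n^{-d/2}\exp\bigl(-\chi_n^{(m)}(u)-\gamma n\bigr)\,W_n(B_n(u,r)).
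\]
By Lemma \ref{Lem:Shadow} and the ergodic theorem, the hypothesis of Lemma \ref{Lem:Bowen} holds with $a=\int\chi^{(m)}\,d\eta+\gamma$, first for small $r$ and then for all $r$ by monotonicity. Take the infimum over $m$ and $\gamma$.

(c) The function $J(\eta)=\int\chi^E\,d\eta-h(\eta)$ is an affine rate, and $\Delta\le J$ by (b). By Lemma \ref{Lem:Det}, $\sqrt{\det G_n}\ge\exp(\chi^E_{n-1})$, so $Q\le\mathrm{const}\cdot e^{-\chi_n^E}W_n$. Lemma \ref{Lem:Growth} gives $\Lambda(\phi)\le\mathcal P(\phi-\chi^E)=J^*(\phi)$. Apply \eqref{Eqn:FM} and Theorem \ref{Thm:Main}.
\end{proof}

\section{Posterior consistency for hidden dynamical systems}

We use the setting of Section \ref{Sect:Hidden}, with $T$ the shift. Let $\lambda^*(du,dy)=\eta^*(du)\,\mathbb P_u(dy)$. This joining is a factor of the product of $\eta^*$ with an i.i.d.\ sequence, so $\lambda^*$ and $\nu$ are ergodic. Let $p_n^*(y)=\int e^{-\ell_n(u,y)}\,d\eta^*(u)$ be the true density of $y_0^{n-1}$.

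\begin{lemma}\label{Lem:Denominator}
If $\Delta(\eta^*)\le0$, then $\liminf_nn^{-1}\log(Z_n/p_n^*)\ge0$ almost surely.
\end{lemma}

\begin{proof}
Let $\beta$ be a partition of $\cY$ determined by $y_0$, and put
\[
r_n(u,y)=\frac{\lambda^*(\alpha_n(u)\times\beta_n(y))}{\eta^*(\alpha_n(u))\,\nu(\beta_n(y))}.
\]
Then $\int r_n\,p_n^*\,e^{\ell_n}\,d\lambda^*=\int r_n\,d(\eta^*\otimes\nu)\le1$. By SMB, $n^{-1}\log r_n\to\MI(\lambda^*;\alpha,\beta)$ almost surely under $\lambda^*$. So \eqref{Eqn:BC} and the ergodic theorem give
\[
\liminf_n-\frac1n\log p_n^*\ge\int\ell\,d\lambda^*+\MI(\lambda^*;\alpha,\beta).
\]
The supremum of the last term over such $\alpha,\beta$ is $\MI(\lambda^*)$. Indeed, replacing $\beta$ by $\beta_m$ does not change that term, so any partition $\beta'$ satisfies
\[
\MI(\lambda^*;\alpha,\beta')\le\MI(\lambda^*;\alpha,\beta)+H_\nu(\beta'\mid\beta_m).
\]
The conditional entropy can be made arbitrarily small by the choice of $\beta$ and $m$. Finally, Proposition \ref{Prop:LB} gives $\limsup_n-n^{-1}\log Z_n\le\int\ell\,d\lambda^*+\MI(\lambda^*)$.
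\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Consistency}]
Let $K=\Theta\setminus O$, and let $\mathcal K$ be the compact set of invariant measures $\delta_\theta\otimes\mu$ with $\theta\in K$. For a bounded Borel function $g$ of finitely many observations, put $\hat g(u)=\int g\,d\mathbb P_u$. This function is continuous by Scheff\'e's lemma.

Each $\eta\in\mathcal K$ has $I(\eta)>0$ or $\nu_\eta\ne\nu$. In the first case, some $\phi\in C(\cU)$ has $\Lambda(\phi)=0$ and $\int\phi\,d\eta>0$. In the second, some $g$ has $\int g\,d\nu=0$ and $\int\hat g\,d\eta>0$. By compactness, there are $a>0$ and finitely many such functions $\phi^j,g^j$ such that, for every $\eta\in\mathcal K$, one of these integrals exceeds $3a$.

Limit points of empirical measures of longer and longer orbit segments in $K\times\cX$ belong to $\mathcal K$. Hence, for large $n$, every $u\in K\times\cX$ satisfies $\phi_n^j(u)>3an$ or $\hat g^j_n(u)>3an$ for some $j$. By Markov's inequality, the points of the first kind have $Q_n$-mass at most $e^{-an}$ for large $n$.

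Suppose all $g^j$ depend only on $y_0^{m-1}$, and let
\[
\Omega_n=\{y:g^j_{n-m}(y)\le an\text{ for all }j\}.
\]
This event depends only on $y_0^{n-1}$, and $\nu$-almost every $y$ lies in it eventually. For $u$ of the second kind and large $n$, some $g^j_{n-m}$ has $\mathbb P_u$-mean $\hat g^j_{n-m}(u)>2an$. The observations are independent under $\mathbb P_u$, and changing one of them changes $g^j_{n-m}$ by at most $2m\|g^j\|_\infty$. The bounded differences inequality shows that $\mathbb P_u(\Omega_n)$ is exponentially small, uniformly in such $u$.

Let $N_n=Z_n\,\pi_n(K\mid\cdot)$. For some $a'>0$ and all large $n$, we obtain
\[
\int_{\Omega_n}\frac{N_n}{p_n^*}\,d\nu=\int_{K\times\cX}\mathbb P_u(\Omega_n)\,dQ_n(u)\le e^{-a'n}.
\]
By \eqref{Eqn:BC}, $N_n\le n^2e^{-a'n}p_n^*$ eventually, almost surely. Lemma \ref{Lem:Denominator} now gives the first assertion. The second follows from Theorem \ref{Thm:Smooth}(b).
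\end{proof}

\section{Additional results}

For convergence in mean, tracking can be replaced by ordinary relative entropy. Write $KL(\eta:Q\mid\alpha)=\sum_{A\in\alpha}\eta(A)\log(\eta(A)/Q(A))$.

\begin{proposition}\label{Prop:Mean}
Suppose that every $\eta\in\cM(\cU,R)$ admits partitions $\alpha$ of arbitrarily small diameter with
\[
\limsup_n\frac1nKL(\eta:Q_n\mid\alpha_n)\le I(\eta).
\]
Then $-n^{-1}\log Z_n\to\min_\cJ F$ in $L^1(\nu)$, for every observed system and every loss.
\end{proposition}

\begin{proof}
Assume $\ell$ is continuous. Let $\lambda$ minimize $F$, with marginal $\eta=\lambda_\cU$ and disintegration $(\lambda_y)$ over $\nu$. Choose $\alpha$ as in the hypothesis, so fine that each $\ell(\cdot,y)$ varies by at most $\delta$ on its cells. As in \cite{MMN}, Jensen's inequality gives
\[
-\log Z_n(y)\le\int\ell_n(u,y)\,d\lambda_y(u)+n\delta+KL(\lambda_y:Q_n\mid\alpha_n).
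\]
The $\nu$-integral of the last term is $KL(\eta:Q_n\mid\alpha_n)+H_\eta(\alpha_n)-H_\lambda(\alpha_n\mid\cY)$. Put $\xi_n=-n^{-1}\log Z_n-\min F$. Since $\delta$ is arbitrary, Lemma \ref{Lem:MI} gives $\limsup_n\int\xi_n\,d\nu\le0$.

The $\xi_n$ are uniformly integrable, being dominated by ergodic averages of an integrable function. By Proposition \ref{Prop:UB}, their negative parts tend to zero almost surely, hence in $L^1$. Therefore $\int|\xi_n|\,d\nu\to0$.
\end{proof}

In particular, take as prior any stationary process on a compact alphabet that satisfies the process-level large deviation principle with the relative entropy rate as rate function. That rate is convex, so Varadhan's lemma and convex duality identify it with $I$. The data processing inequality then gives the hypothesis of Proposition \ref{Prop:Mean}. No separate conditional large deviation estimate is needed.

Finally, the characterization extends to non-compact state spaces. Our definitions of losses, joinings, $\MI$ and $c(\eta,\alpha)$ make sense there unchanged.

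\begin{proposition}\label{Prop:Polish}
Let $R$ be a continuous self-map of a Polish space $\cU$. Suppose that the laws of $L_n=n^{-1}\sum_{k<n}\delta_{R^ku}$ under $Q_n$ satisfy the large deviation upper bound with a rate function $J$ that has compact sublevel sets, is affine on the invariant measures, and is infinite elsewhere. Then \eqref{Eqn:VP} holds almost surely for all observed systems and losses if and only if \eqref{Eqn:Track} holds for all ergodic $\eta$.
\end{proposition}

\begin{proof}
The derivation of \eqref{Eqn:Track} in Section \ref{Sect:Char} did not use compactness, so only sufficiency remains. Let $\iota$ embed $\cU$ in the Hilbert cube. The map $u\mapsto(\iota(R^ku))_{k\ge0}$ identifies $\cU$ with a Borel subset of its compact closure $\bar\cU$, and the shift extends $R$.

Set $J=\infty$ on measures not carried by $\cU$. This is an affine rate on $\bar\cU$, because its sublevel sets remain compact. The upper bound in Varadhan's lemma gives $\Lambda\le J^*$. Partitions of $\bar\cU$ with null boundary restrict to such partitions of $\cU$, so \eqref{Eqn:Track} gives $\Delta\le J$. By Theorem \ref{Thm:Main}, formula \eqref{Eqn:VP} holds for every loss on $\bar\cU\times\cY$.

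Now let $\ell$ be a loss on $\cU\times\cY$. By truncation, we may assume $|\ell|\le b$. Put $a=2b+1$. On a Polish space, the large deviation upper bound for a sequence, with compact sublevel sets, implies exponential tightness \cite[Exercise 4.1.10]{DZ}. So there is a compact set of measures $\mathcal K\supset\{J\le a\}$ with $Q_n(L_n\notin\mathcal K)\le e^{-an}$ for large $n$.

Given $\epsilon>0$, Prokhorov's theorem provides a compact $K\subset\cU$ with $\eta(K)\ge1-\epsilon$ for all $\eta\in\mathcal K$. The Borsuk--Dugundji theorem provides a linear extension operator $C(K)\to C(\bar\cU)$ of norm one. Applying it to each $\ell(\cdot,y)|_K$ gives a loss $\bar\ell$ on $\bar\cU\times\cY$, bounded by $b$ and equal to $\ell$ on $K\times\cY$.

The partition functions of $\ell$ and $\bar\ell$ are both at least $e^{-bn}$, and the event $L_n\notin\mathcal K$ contributes at most $e^{-(b+1)n}$ to each. Their normalized logarithms therefore differ by at most $2b\epsilon+o(1)$. The two infima in \eqref{Eqn:VP} are at most $b$, as the joining $\eta_0\otimes\nu$ with $J(\eta_0)=0$ shows. They may thus be restricted to $J(\lambda_\cU)\le a$, and so they differ by at most $2b\epsilon$. Let $\epsilon\to0$.
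\end{proof}

\end{document}
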